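# OPTIMAL ROBUST CLASSIFICATION OF HIGH-DIMENSIONAL DATA WITH HETEROGENEOUS TAILS

Claude

*Autonomous unpublished manuscript*

Two populations in $\mathbb R^p$ differ by shifts of size at least $a$ in $N$ unknown components. The components may be dependent, and their unknown distributions may all be different. Let $\pi_k$ be the probability that the $k$th unshifted component exceeds $a$. Chan and Hall showed that a thresholded nearest-neighbor rule succeeds when $N^2$ is polynomially larger than $\sum_k\pi_k$. Using $n$ training vectors from the shifted population and one from the other, we replace this sum by $\sum_k\pi_k^{n+1}$, and by $a^{-n}\sum_k\pi_k^{n+1}$ when tails are smooth. For arbitrary arrays of smooth tails of exponential or greater weight, the last condition is necessary up to logarithmic factors, even if every marginal distribution is known. When lighter tails are mixed in, in any proportions, we find the minimax boundary and show that the same classifier attains it. In particular, Chan and Hall's boundary $r=2\beta-1$ drops to $r=(2\beta-1)/(n+1+n/\gamma)$ for polynomial tails of index $\gamma$, and cannot be lowered further.

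**1. Introduction.** When a few training vectors of very high dimension are available, the distribution of an individual component cannot be estimated. If those distributions are all equal, information about them can be pooled. If they are not, a large value may indicate either a difference between the populations or merely a component with a heavy tail.

Chan and Hall [5] constructed a classifier for this situation. In their model, about $p^{1-\beta}$ of the $p$ components are shifted, where $\frac12<\beta<1$. Each shift is at least as large as the level that $p^{1-r}$ unshifted components exceed on average. Their Theorems 1 and 2, for independent and dependent components respectively, show that the error rates vanish when $r>2\beta-1$.

In this paper we improve both theorems and determine how far improvement can go. Our classifier counts the components in which the new vector and the shifted training vectors are simultaneously large and close to one another. Theorem 1 gives a sufficient condition for success that involves no smoothness or moment assumptions. Theorem 2 shows that, for heavy tails, this condition is essentially necessary, however the tail weights vary among components. Theorem 3 establishes minimax optimality when light and heavy tails occur together in arbitrary proportions.

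One consequence concerns a remark made without proof in Section 3.4 of [5]. It asserts that $r=2\beta-1$ is optimal for Pareto and heavy-tailed Subbotin data when each training sample has size 1. That remark is incorrect: half that value of $r$ suffices.

The closest optimality result is due to Ingster, Pouet and Tsybakov [12]. For independent, identically distributed normal noise and equal shifts, they found the exact boundary at fixed sample size. The idea of pooling the new vector with the training sample, and the resulting factor $n+1$, appear in their work. They also gave a chi-squared lower bound for other noise densities, but their upper bounds for non-normal noise at the sparse boundary require the sample size to grow faster than $\log p$. Hall, Pittelkow and Ghosh [10] compared standard classifiers at small sample sizes. Fan, Jin and Yao [9] treated correlated normal data with growing samples. Bleakley and Ramdas [3] showed that one observation per population always suffices to do better than guessing. We know of no earlier optimal boundary for the heterogeneous model of [5].

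Several of our ingredients come from signal detection, whose theory goes back to Ingster [11] and Donoho and Jin [8]. Zhao, Cai and Li [14] used joint exceedance counts to detect signals shared by two sequences of identically distributed data. Arias-Castro and Ying [2] found that windows outperform thresholds for polynomial tails, and Arias-Castro, Huang and Verzelen [1] counted pairs near the diagonal. Stoepker, Castro and Arias-Castro [13] allowed distributions to vary among replicates, though not among null components. Compton and Valiant [7] compared counts in regions that ought to balance, on the Hellinger scale. Our lower bounds use the Hellinger method as in Cai and Wu [4], with a prior that favors noisy components, as in Chhor, Mukherjee and Sen [6].

## 2. Methodology.

2.1. *Large and close components.* We observe independent $p$-vectors $X_1,\ldots,X_m$ distributed as $X$, and $Y_1,\ldots,Y_n$ distributed as $Y$. A further independent vector $Z$ has one of the two distributions. Superscripts denote components, and throughout we put $d=n+1$.

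Given thresholds $t_i\in[-\infty,\infty)$ and widths $w_i\in(0,\infty]$, define

$$A=\{y\in\mathbb R^d:\ y_i\ge t_i\text{ for }i\le d,\quad |y_i-y_d|\le w_i\text{ for }i\le n\}.\tag{2.1}$$

Let $\mathcal A$ be the family of all such sets, and put

$$K(A,Z)=\#\{k:(Y_1^{(k)},\ldots,Y_n^{(k)},Z^{(k)})\in A\}.$$

2.2. *The classifier.* We cannot center $K(A,Z)$ by multiplying marginal frequencies, because a heavy-tailed component tends to be large in all the vectors at once. Instead we use $X_1$ as a control. If $Z$ is from the $X$ population, then $K(A,Z)$ and $K(A,X_1)$ have the same mean, whatever the marginal distributions. Define

$$T=\max_{A\in\mathcal A}\{K(A,Z)^{1/2}-K(A,X_1)^{1/2}\}.$$

The rule is:

(2.2) Assign $Z$ to the $Y$ population if $T>z_p$, and to the $X$ population otherwise.

The critical values of [5] can be used unchanged. They are $z_p=\xi_p(\log p)^{1/2}$ for independent components and $z_p=\xi_p\log p$ for weakly dependent ones, where $\xi_p\to\infty$ slowly.

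2.3. *Example of exponential components.* Let $n=1$, let the components be independent standard exponentials, and shift $p^{1-\beta}$ of them by $a=r\log p$. Take $t_1=t_2=a$ and $w_1=\infty$. Unshifted components contribute about $p^{1-2r}$ to each count. Shifted components add $p^{1-\beta}$ to $K(A,Z)$ if $Z$ is from the $Y$ population, and far fewer otherwise. This excess dominates the random fluctuations once $r>\beta-\frac12$.

For polynomial tails, a finite width brings a second gain. Two independent noise values above $a$ typically differ by an amount of order $a$, whereas two observations of a shifted component differ by $O(1)$.

2.4. *Discussion.* The rule is unaffected by a common change of location or scale, and it uses no knowledge of $N$, $a$ or the marginals. Computing $T$ requires examining $O(p^{2n+1})$ sets. Theorem 1 remains true, with the same proof, for the two-parameter subfamily in which the $t_i$ are equal and the $w_i$ are equal.

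## 3. Theoretical properties.

3.1. *Summary.* Section 3.2 describes the model, and Section 3.3 gives the general sufficient condition. Section 3.4 introduces the tail conditions under which optimality is proved in Sections 3.5 and 3.6. The sample sizes $m,n\ge1$ are fixed, $p\to\infty$, and distributions may depend on $p$. Results are expressed through

$$\psi(u,v)=\frac{u^2}{u+v},\qquad\psi(0,0)=0,$$

which is within a factor 2 of $\min(u,u^2/v)$.

3.2. *Shifts and dependence.* Let $a\to\infty$ and $N\to\infty$. As in [5], we assume that

(3.1) $X$ has continuous marginals, and $Y$ is distributed as $X+\mu$; each $\mu^{(k)}$ is either zero or at least $a$; and at least $N$ of the $\mu^{(k)}$ are nonzero.

We call classification *impossible* over a set of models if, for every classifier, the supremum over that set of the sum of the two error rates is at least $1-o(1)$. Our impossibility results use only vectors $\mu$ with between $N$ and $3N$ nonzero entries, all in $[a,2a]$.

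Dependence is measured by an integer $\ell\le p$. We ask that, for some $\eta\ge0$, $X$ can be coupled with a vector $X'$ so that

(3.2) (a) the indices can be divided into $\ell$ groups, within each of which the components of $X'$ are independent; (b) $P(\max_k|X^{(k)}-X'^{(k)}|>\eta)\le1/p$; and (c) $P(|X^{(k)}-x|\le\eta)\le1/p$ for all $k$ and $x$.

The critical value must satisfy

$$z_p/(\ell\log p)^{1/2}\to\infty.\tag{3.3}$$

Independent components satisfy (3.2) with $\ell=1$ and $\eta=0$. The dependent model of [5] is also covered.

PROPOSITION 1. *Let $X^{(k)}=\nu_k+\sum_{j\ge1}\omega_jW_{j+k}^{\alpha_k}$. If the $W_j$ are independent copies of a fixed variable $W\ge0$ that has a bounded density and satisfies $EW^c<\infty$ for some $c>0$; if the $\omega_j$ are fixed, not all zero, and $O(\omega^j)$ for some $\omega\in(0,1)$; and if $|\nu_k|\le C_1$ and $C_1^{-1}\le\alpha_k\le C_1$ for a constant $C_1$; then the marginals are continuous and uniformly tight, and (3.2) holds with $\ell=O(\log p)$.*

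3.3. *Case of arbitrary marginals.* Define

$$\pi_k(t)=P(X^{(k)}>t),\qquad q_k(t)=\sup_{x\ge t}P(x<X^{(k)}\le x+1),$$

$$\Omega(t)=\sum_{k=1}^p\pi_k(t)\,q_k(t)^n.$$

Note that $\Omega(t)\le\sum_k\pi_k(t)^{n+1}$. We assume that, for some constants $b<b'$,

$$\liminf_{p\to\infty}\ \min_kP(b<X^{(k)}\le b')>0,\qquad\max_k\pi_k(a+b)\to0.\tag{3.4}$$

This holds whenever the marginals are uniformly tight. Theorem 1 of [5] does not state such a condition, but one is needed there too. For example, if the shifted components were uniform on $[-e^p,0]$ before shifting, no classifier could detect shifts of polynomial size.

THEOREM 1. *If (3.1)–(3.4) hold, and if $\psi\{N,\Omega(a+b)\}/z_p^2\to\infty$, then both error rates of the classifier (2.2) are $O(p^{-1})$.*

To compare this with [5], take

$$N\asymp p^{1-\beta},\qquad\sum_k\pi_k(a)=p^{1-r},\qquad z_p=p^{o(1)}.\tag{3.5}$$

The scalability condition of [5] requires that, for each small $\varepsilon>0$, there be $c\in(0,1)$ such that $\sum_k\pi_k(ca)\le p^{1-r+\varepsilon}$ for large $p$.

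COROLLARY 1. *Under (3.1)–(3.3) and (3.5), the error rates of (2.2) converge to zero in each of the following cases:*

(a) *the marginals are scalable and satisfy (3.4), $\max_kq_k(a+b)\le p^{-r'}$ for some $r'\ge0$, and $r+nr'>2\beta-1$;*

(b) *the marginals all equal one fixed continuous distribution, and $r>(2\beta-1)/(n+1)$.*

Indeed, in case (a) we have $a+b\ge ca$ eventually, so $\Omega(a+b)\le p^{1-r-nr'+\varepsilon}$. In case (b) we may take $b=0$, and $\Omega(a)\le p^{1-(n+1)r}$. The value $r'=0$ is always permitted. Thus part (a), together with Proposition 1, covers the region of success in both theorems of [5].

3.4. *Smooth tails.* Fix constants $x_0,C_0\ge1$. We say that a density $f$, with survival function $\bar F$, has a *smooth tail* if $\bar F(x_0)\ge C_0^{-1}$ and

$$C_0^{-1}\le\frac{xf(x)}{\bar F(x)}\le C_0\{1-\log\bar F(x)\}\qquad\text{for }x\ge x_0.\tag{3.6}$$

The first inequality excludes tails heavier than every power, and the second is a pointwise form of scalability. Normal, Subbotin, exponential, lognormal, Student and Pareto densities all have smooth tails. For some densities we also require

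$$f(x)\le C_0f(y)\qquad\text{for }x\le y\le x_0.\tag{3.7}$$

Any fixed bounded unimodal density with $f(x_0)>0$ satisfies (3.7) for large enough $C_0$.

For smooth tails, (5.2) and (5.4) below give

$$C^{-1}\pi_k(a)/a\le q_k(a)\le C(\log p)\,\pi_k(a)/a,\tag{3.8}$$

the upper bound holding when $\pi_k(a)\ge p^{-2}$. Hence $\Omega(a)$ agrees with $a^{-n}\sum_k\pi_k(a)^{n+1}$, apart from a power of $\log p$ and an additive error of at most $1/p$.

3.5. *Case of heavy tails.* We call a tail *heavy* if

$$\bar F(x)\bar F(y)\le C_0\bar F(x+y)\qquad\text{for }x,y\ge0.\tag{3.9}$$

Exponential and polynomial tails clearly qualify. So does the Subbotin density, proportional to $\exp(-|x|^\gamma/\gamma)$, when $\gamma<1$. To see this, use $\bar F(x)\asymp(1+x)^{1-\gamma}e^{-x^\gamma/\gamma}$ and the inequality $x^\gamma+y^\gamma-(x+y)^\gamma\ge(2-2^\gamma)x^\gamma$ for $0\le x\le y$.

For a set $\mathcal H$ of indices, let $\Omega_{\mathcal H}$ be the sum defining $\Omega$, restricted to $\mathcal H$.

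THEOREM 2. *If the components of $X$ are independent, with known distributions; if those indexed by $\mathcal H$ have smooth tails and satisfy (3.7) and (3.9); if $\log a=O(\log p)$; and if*

$$N^2(\log p)^{6d}/\Omega_{\mathcal H}(a)\to0;$$

*then classification is impossible over the shifts permitted by (3.1).*

Suppose that all tails are smooth, so that (3.4) holds with $b=0$, and that $\mathcal H$ accounts for a fixed fraction of $\Omega(a)$. Then Theorems 1 and 2 locate the critical number of shifted components, up to a power of $\log p$, at

$$N=1+\Big\{a^{-n}\sum_{k=1}^pP(X^{(k)}>a)^{n+1}\Big\}^{1/2}.$$

All $p$ marginals may be different, and knowing them is worth at most a logarithmic factor in $N$.

3.6. *Case of mixed light and heavy tails.* When light tails dominate, it pays to place thresholds above $a$. Moreover, knowing which distribution belongs to which component can then change the boundary, as we show in Section 4.2. We therefore compare (2.2) with classifiers that know the list of marginals but not their arrangement.

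Let $f_1,\ldots,f_p$ be any densities with smooth tails. Let $g$, with survival function $\bar G$, be a density that has a smooth tail, satisfies (3.7), and obeys $g\le C_0f_k$ for all $k$. We call $g$ a *floor*. The natural choice is the lightest member of the list, if there is one. Some floor always exists after enlarging the constants, since (3.6) gives a common lower bound of the form $\exp(-Cx^C)$ for the $f_k$ on $[x_0,\infty)$.

Let $\mathcal C$ consist of the models satisfying (3.1) and (3.2) in which

(3.10) the density of $X^{(k)}$ lies between $g/C_0$ and $C_0f_{\tau(k)}$ for each $k$, where $\tau$ maps $\{1,\ldots,p\}$ into itself and takes no value more than $\log p$ times.

For $0\le j\le d$ and $t\in[-\infty,\infty)^{d-j}$, put

$$u_j(t)=\prod_{i\le d-j}\bar G(t_i-a),\qquad v_j(t;f)=a^{-(j-1)_+}\bar F(a)^j\prod_{i\le d-j}\bar F(t_i).$$

Here $j$ is the number of coordinates required to be close to one another. Define

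$$V_j(t)=\sum_{k=1}^pv_j(t;f_k),\qquad\Psi=\max_{0\le j\le d}\ \sup_t\ \psi\{Nu_j(t),V_j(t)\}.$$

THEOREM 3. *Let $f_1,\ldots,f_p$ and $g$ be as above, and suppose that $N\le p^{1/2}$ and $\log a=O(\log p)$.*

(a) *If (3.3) holds and $\Psi/\{z_p^2(\log p)^d\}\to\infty$, then both error rates of (2.2) are $O(p^{-1})$, uniformly over $\mathcal C$.*

(b) *If $(\log p)^{5d}\,\Psi\to0$, then classification is impossible over $\mathcal C$. This remains true if the components are known to be independent, with each marginal density equal to one of $g,f_1,\ldots,f_p$.*

Multiplying $N$ by $c\ge1$ multiplies $\Psi$ by a factor between $c$ and $c^2$. Thus, when $z_p$ is a power of $\log p$, the two parts determine the critical $N$ up to a power of $\log p$. The one rule (2.2) attains it for every list and every floor. If the floor is not in the list, part (b) concerns the list enlarged by $g$. If all the densities equal $g$, part (b) applies to classifiers that know the noise distribution exactly.

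## 4. Explicit boundaries.

In this section $N\asymp p^{1-\beta}$ with $\frac12<\beta<1$, conditions (3.1)–(3.3) hold, and $z_p=p^{o(1)}$. The marginals form a fixed number of groups, and the $l$th group has size of order $p^{\kappa_l}$, where $\max_l\kappa_l=1$. We parametrize $a$ by $s>0$. We call $s^*$ the *boundary* if (2.2) has vanishing error rates for $s>s^*$ and classification is impossible for $s<s^*$.

4.1. *Polynomial tails.*

COROLLARY 2. *If group $l$ is Pareto or Student with tail index $\gamma_l$, and if $a=p^s$, then the boundary, whether or not the marginals are known, is*

$$s^*=\max_l\frac{\kappa_l+2\beta-2}{(n+1)\gamma_l+n}.$$

This follows from Theorems 1 and 2, because $\Omega(a)\asymp\sum_lp^{\kappa_l-s(d\gamma_l+n)}$.

The sufficient condition of [5] has $\gamma_l$ alone in the denominator. For a single group $r=s\gamma$, and the boundary is

$$r=\frac{2\beta-1}{n+1+n/\gamma}.$$

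For Cauchy data with $m=n=1$, this is one third of the value in [5]. The required shift is therefore reduced to its cube root.

4.2. *Subbotin tails with unequal scales.*

COROLLARY 3. *Let $g$ be the Subbotin density of index $\gamma$. Let group $l$ have density $g(x/\sigma_l)/\sigma_l$, where $\min_l\sigma_l=1$, and let $a=(\gamma s\log p)^{1/\gamma}$. If $\gamma\le1$, the boundary, whether or not the marginals are known, is*

$$s^*=(n+1)^{-1}\max_l\sigma_l^\gamma(\kappa_l+2\beta-2).$$

*If $\gamma>1$, the boundary over $\mathcal C$ is*

$$s^*=\frac1{n+1}\min_{0\le\theta\le1-\beta}\Big\{\max_l\sigma_l(\kappa_l+2\beta-2+2\theta)_+^{1/\gamma}-\theta^{1/\gamma}\Big\}^\gamma.\tag{4.1}$$

For one group, $(n+1)s^*$ is the detection boundary $\rho_\gamma(\beta)$ of [8], and the case $\gamma=2$ agrees with [12].

Now take two equal groups of normal components, with standard deviations 1 and $\sigma>1$. A statistician who knows the groups can apply (2.2) to each and choose $Y$ if either application does. One group contains at least $N/2$ shifts, so this succeeds when $s>\sigma^2\rho_2(\beta)/(n+1)$. That value is strictly smaller than (4.1). Hence no classifier can match the known-marginal benchmark of Theorem 2 in the generality of Theorem 3.

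## 5. Technical arguments.

5.1. *Preliminaries.* Below, $p$ is sufficiently large. The letter $C$ denotes constants that depend only on $m$, $n$ and the constants in the assumptions.

The function $\psi$ is homogeneous of degree 1, increasing in $u$ and decreasing in $v$. For $c_1,c_2\ge1$ and $e>0$,

$$\begin{aligned}\psi(c_1u,v/c_2)&\le c_1^2c_2\,\psi(u,v),&\qquad\psi(u,v)&\le2\psi(u,v+e)+e,\\ \psi\Big(\sum_{i=1}^Iu_i,v\Big)&\le I\sum_{i=1}^I\psi(u_i,v),&\psi\Big(\int u,\int v\Big)&\le\int\psi(u,v).\end{aligned}\tag{5.1}$$

The second inequality follows on separating the cases $u\ge e$ and $u<e$. The last two follow from the Cauchy–Schwarz inequality.

Put $\delta=1/\log p$. Suppose that $f$ has a smooth tail, and write $\Lambda=-\log\bar F$. Integrating (3.6) gives, for $x\ge x_0$ and $c\ge1$,

$$\bar F(cx)\le c^{-1/C_0}\bar F(x),\qquad1+\Lambda(cx)\le c^{C_0}\{1+\Lambda(x)\}.\tag{5.2}$$

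Consequently,

$$\bar F(x)\le C\bar F\{(1+2\delta)x\}\qquad\text{if }x\ge x_0\text{ and }\bar F(x)\ge p^{-2}.\tag{5.3}$$

Since $(1+\Lambda)e^{-\Lambda}$ decreases in $\Lambda$, (3.6) also gives

$$\sup_{x\ge a}f(x)\le C(\log p)\bar F(a)/a\qquad\text{if }\bar F(a)\ge p^{-2}.\tag{5.4}$$

5.2. *Proof of Proposition 1.* Put $\theta=\min(1,c/C_1)$, so that $EW^{\alpha_k\theta}\le1+EW^c$. Subadditivity of $x^\theta$ gives $E|X^{(k)}|^\theta\le C$, and tightness follows.

Define $X'$ by keeping only the terms with $j\le\ell$. Components of $X'$ whose indices are congruent modulo $\ell$ are independent, and $E|X^{(k)}-X'^{(k)}|^\theta\le C\omega^{\theta\ell}$.

Choose $j_0$ with $\omega_{j_0}\ne0$, and condition on every $W_j$ except $W_{j_0+k}$. This shows that $X^{(k)}$ has no atoms. It also bounds $P(|X^{(k)}-x|\le\eta)$ by the largest probability that $W^{\alpha_k}$ falls in an interval of length $e=2\eta/|\omega_{j_0}|$. Suppose that $e\le1$. The preimage of such an interval, within $[0,p^{2/c}]$, has length at most $e^{1/C_1}$ if $\alpha_k\ge1$, and at most $C_1p^{2/c}e$ if $\alpha_k<1$. Also $P(W>p^{2/c})=O(p^{-2})$. Since $W$ has a bounded density, (3.2)(c) holds with $\eta=p^{-B}$ for a large constant $B$.

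Finally, the probability in (3.2)(b) is at most $Cp\eta^{-\theta}\omega^{\theta\ell}$. This is below $1/p$ when $\ell$ is a sufficiently large multiple of $\log p$. $\square$

5.3. *Fluctuations of the counts.*

LEMMA 1. *Assume that $X$ has continuous marginals and satisfies (3.2). Take $d$ independent vectors, each distributed as a translate of $X$, and let $U_k\in\mathbb R^d$ collect their $k$th components. Put $\hat\lambda(A)=\#\{k:U_k\in A\}$ and $\lambda=E\hat\lambda$. With probability at least $1-(d+4)/p$,*

$$\sup_{A\in\mathcal A}|\hat\lambda(A)^{1/2}-\lambda(A)^{1/2}|\le C(\ell\log p)^{1/2}.$$

PROOF. Each member of $\mathcal A$ has the form $A=\{y:\phi_l(y)\le c_l\text{ for }l\le D\}$. Here $D=3n+1$, and the $\phi_l$ are the forms $-y_i$ and $\pm(y_i-y_d)$. We treat all sets of this form, and write $A^e$ for the set obtained by adding $e$ to every $c_l$.

Define $\hat\lambda'$ and $\lambda'$ from independent copies of the coupling in (3.2). Outside an event of probability at most $d/p$, every $A$ satisfies

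$$\hat\lambda(A)\le\hat\lambda'(A^{2\eta}),\qquad\hat\lambda'(A)\le\hat\lambda(A^{2\eta}).$$

Counts never exceed $p$, so the same inequalities hold for the means after adding $d$ to the right-hand sides. By (3.2)(c), conditioning on one coordinate when $\phi_l$ is a difference, we have $\lambda(A^{4\eta})\le\lambda(A)+2D$.

Under $\lambda$, each $\phi_l$ has a continuous distribution of total mass $p$. Choose $p+1$ grid values, including $\pm\infty$, that divide it into parts of mass 1. Rounding the $c_l$ down and up gives grid sets $A_-\subseteq A\subseteq A_+$ with $\lambda(A_+)-\lambda(A_-)\le D$. Outside the exceptional event,

$$\hat\lambda'(A_-^{-2\eta})\le\hat\lambda(A)\le\hat\lambda'(A_+^{2\eta}).\tag{5.5}$$

The left-hand count has mean at least $\lambda(A)-3D-d$, and the right-hand count has mean at most $\lambda(A)+3D+d$. At most $2(p+1)^D$ bounding sets occur.

If $S$ is a sum of independent indicators with mean $\nu$, then

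$$P(|S^{1/2}-\nu^{1/2}|>x)\le2e^{-x^2}.$$

This follows from Chernoff's bound and the inequality $y\log(y/\nu)-y+\nu\ge(y^{1/2}-\nu^{1/2})^2$. Apply it to each bounding set within each of the $\ell$ groups, taking $x^2=(D+2)\log(p+1)$. The total failure probability is at most $4/p$.

Groups are combined by the inequality

$$\Big\{\Big(\sum_iS_i\Big)^{1/2}-\Big(\sum_i\nu_i\Big)^{1/2}\Big\}^2\le\sum_i(S_i^{1/2}-\nu_i^{1/2})^2.$$

So the square root of each bounding count is within $\ell^{1/2}x$ of the square root of its mean. The lemma now follows from (5.5). $\square$

Let $\lambda_X(A)$ and $\lambda_Y(A)$ be the means of $K(A,Z)$ when $Z$ is from the respective populations, and put

$$\Delta=\sup_{A\in\mathcal A}\{\lambda_Y(A)^{1/2}-\lambda_X(A)^{1/2}\}.$$

The mean of $K(A,X_1)$ is always $\lambda_X(A)$. Apply Lemma 1 to both counts. With probability $1-O(p^{-1})$, the statistic $T$ is within $C(\ell\log p)^{1/2}$ of 0 if $Z$ is from $X$, and of $\Delta$ if $Z$ is from $Y$. By (3.3), therefore,

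(5.6) the error rate for $Z$ from $X$ is always $O(p^{-1})$, and the other error rate is $O(p^{-1})$ whenever $\Delta\ge2z_p$.

5.4. *Proofs of Theorem 1 and Theorem 3(a).* For a general set, shifts in components of different types can have opposite effects on the count, and these might cancel. The next lemma uses two kinds of set for which that cannot happen. Write $\mathcal S=\{k:\mu^{(k)}\ne0\}$.

LEMMA 2. *Under (3.1) and (3.4), we have $\psi(u,v)\le C\Delta^2$ for all thresholds $t_i$, in each of the following cases.*

(a) *We take*

$$u=\sum_{k\in\mathcal S}\Big\{\prod_{i\le d}\pi_k(t_i-\mu^{(k)})-\prod_{i\le d}\pi_k(t_i)\Big\},\qquad v=\sum_{k=1}^p\prod_{i\le d}\pi_k(t_i).$$

(b) *For some $1\le j\le d$, we take*

$$u=\sum_{k\in\mathcal S}\prod_{i\le d-j}\pi_k(t_i-a),\qquad v=\sum_{k=1}^p\pi_k(a+b)\,q_k(a+b)^{j-1}\prod_{i\le d-j}\pi_k(t_i).$$

PROOF. In both cases we use the fact that, if $\lambda_Y(A)>\lambda_X(A)$, then

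$$\Delta\ge\frac{\lambda_Y(A)-\lambda_X(A)}{2\lambda_Y(A)^{1/2}}.\tag{5.7}$$

(a) If $0\le x_i\le y_i$, then telescoping gives

$$\prod_iy_i-\prod_ix_i\le\sum_i(y_i-x_i)\prod_{l\ne i}y_l.$$

Take $x_i=\pi_k(t_i)$ and $y_i=\pi_k(t_i-\mu^{(k)})$, and sum over $k$. For some $i$, the $i$th term on the right has sum at least $u/d$. Reorder the thresholds so that this $i$ comes last, and let $A$ have these thresholds and infinite widths. Then $\lambda_Y(A)=u+v$ and $\lambda_Y(A)-\lambda_X(A)\ge u/d$. Now apply (5.7).

(b) Let $A$ have thresholds $t_i$ and infinite widths in its first $d-j$ coordinates. In the other coordinates, use threshold $a+b$ and width $b'-b$.

For $k\in\mathcal S$, put $c_k=\prod_{i\le d-j}\pi_k(t_i-\mu^{(k)})$. This component contributes at least $c_kP(b<X^{(k)}\le b')^j$ to $\lambda_Y(A)$, and at most $c_k\pi_k(a+b)$ to $\lambda_X(A)$. By (3.4), its contribution to $\lambda_X(A)$ is at most half its contribution to $\lambda_Y(A)$. The total contribution $u'$ of $\mathcal S$ to $\lambda_Y(A)$ is at least $u/C$.

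The components outside $\mathcal S$ contribute the same amount $v'$ to both means. Conditioning on the last coordinate shows that $v'\le Cv$. By (5.7) and (5.1), $\Delta^2\ge\psi(u',v')/16\ge\psi(u,v)/C$. $\square$

Theorem 1 follows from (5.6) and Lemma 2(b) with $j=d$.

To prove Theorem 3(a), take any model in $\mathcal C$. By (3.10) and (5.2), condition (3.4) holds uniformly with $b=0$ and $b'=2x_0$.

Suppose first that $j\ge1$. By (3.10) and (5.4), the quantities in Lemma 2(b) satisfy

$$u\ge Nu_j(t)/C,\qquad v\le C(\log p)^d\{V_j(t)+1\}.$$

The added 1 accounts for the densities with $\bar F_k(a)<p^{-2}$. Hence (5.1) gives

$$\psi\{Nu_j(t),V_j(t)\}\le C(\log p)^d(\Delta^2+1).\tag{5.8}$$

Now let $j=0$. Each term of $u$ in Lemma 2(a) is the probability that $d$ independent copies of $X^{(k)}$ fall in the difference of two nested orthants. The density of $X^{(k)}$ is at least $g/C_0$, so

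$$u\ge C_0^{-d}N\Big\{u_0(t)-\prod_i\bar G(t_i)\Big\}.$$

Since $g\le C_0f_k$, we have $\prod_i\bar G(t_i)\le CV_0(t)/p$. Therefore $Nu_0(t)\le Cu+CNV_0(t)/p$. Also $v\le C(\log p)V_0(t)$ and $V_0(t)\le p$. It follows from (5.1) that

$$\psi\{Nu_0(t),V_0(t)\}\le C(\log p)\Delta^2+CN^2/p.$$

As $N^2\le p$, (5.8) holds for $j=0$ as well. Thus $\Psi\le C(\log p)^d(\Delta^2+1)$, and (5.6) completes the proof. $\square$

5.5. *Information in one component.* The main step in both lower bounds is to show that $u_j$ and $v_j$ control all the information in the data. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

Let $f$ be a random density with finitely many possible values, each having a smooth tail, and let $g$ be a floor for them. Let $M$ be uniform on $[a,a+\delta^2a]$, and let $\varepsilon\in[0,1]$. We define three laws for the $m+d$ observations of a single component.

Under $P_0$, we draw $f$ and then draw all the observations independently from it. Under $P_X$ and $P_Y$, we do the same with probability $1-\varepsilon$. With probability $\varepsilon$, we instead draw all the observations independently from $g$ and add a common shift $M$ to the $n$ training observations from $Y$. Under $P_Y$, this shift is also added to the observation from $Z$.

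LEMMA 3. *If $a\to\infty$ and $\log a=O(\log p)$, then $H^2(P_X,P_0)$ and $H^2(P_Y,P_0)$ are both at most $C(\log p)^{5d}(\Gamma+p^{-2})$, where*

$$\Gamma=\max_j\sup_t\psi\{\varepsilon u_j(t),Ev_j(t;f)\}.$$

PROOF. *Step 1: Reduction to an integral.* On $\mathbb R^d$, define

$$h(y)=E\prod_ig(y_i-M),\qquad h_0(y)=E\prod_if(y_i).$$

For any densities $\chi_0$ and $\chi_1$,

$$H^2\{(1-\varepsilon)\chi_0+\varepsilon\chi_1,\chi_0\}\le\int\frac{\varepsilon^2(\chi_1-\chi_0)^2}{\chi_0+\varepsilon\chi_1}\le\varepsilon^2+\int\psi(\varepsilon\chi_1,\chi_0).$$

For $P_Y$, we have $\chi_1=g^{\otimes m}\otimes h$ and $\chi_0\ge C_0^{-m}g^{\otimes m}\otimes h_0$. For $P_X$, the same holds, after reordering coordinates, with $m+1$ in place of $m$ and with the last coordinate of $h$ and $h_0$ integrated out. By (5.1), both squared distances are at most

$$\varepsilon^2+C\int\psi(\varepsilon h,h_0).$$

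Taking $j=0$ and all $t_i=-\infty$ shows that $\varepsilon^2\le2\Gamma$. It remains to bound the integral.

*Step 2: Decomposition.* Call coordinate $i$ *central* if $|y_i-M|\le\delta a$. Call it *outer* if it is not central and $\bar G(y_i-M)\ge p^{-2}$. For $J\subseteq\{1,\ldots,d\}$, let $h_J$ be the part of the expectation defining $h$ on which the coordinates in $J$ are central and the rest are outer. The remainder $h-\sum_Jh_J$ is nonnegative and has integral at most $dp^{-2}$. By (5.1), it suffices to bound $\int\psi(\varepsilon h_J,h_0)$ for each $J$. Put $j=|J|$.

*Step 3: Outer coordinates.* For real $y<x_0$, put $y^*=-\infty$ and $\zeta(y)=g(y)$. For $y\ge x_0$, put $y^*=y$ and $\zeta(y)=y^{-1}I(y\le2a+x_0p^{2C_0})$. Then $\int\zeta\le C\log p$. By (3.6) and the floor property,

$$f(y)\ge C_0^{-1}\zeta(y)\bar F(y^*).\tag{5.9}$$

We claim that an outer coordinate with value $y$ satisfies

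$$g(y-M)\le C(\log p)^2\,\zeta(y)\,\bar G(y^*-a).\tag{5.10}$$

For $y<x_0$, this is (3.7). Suppose that $y\ge x_0$, and put $x=y-M$. By (5.2), $x\le x_0p^{2C_0}$, so $\zeta(y)=1/y$. Since $|x|>\delta a$, we have $y\le3|x|/\delta$.

Next, $|x|g(x)\le C(\log p)\bar G(x)$. For $x\ge x_0$, this follows from (3.6). For $x<x_0$, we have $\bar G(x)\ge C_0^{-1}$, and $|x|g(x)$ is bounded. Indeed, (3.6) and (3.7) show that $g$ is bounded, and for $x<0$, (3.7) gives $|x|g(x)\le C_0\int_x^0g\le C_0$.

Finally, $\bar G(x)\le C\bar G(y-a)$. To see this, note that $y-a\le x+\delta^2a\le x+\delta|x|$. If $x\ge x_0$, apply (5.3). Otherwise $y-a\le2x_0$, and $\bar G(2x_0)\ge1/C$ by (5.2). These bounds together prove (5.10).

*Step 4: Central coordinates.* Put

$$\varphi(y_J)=E\prod_{i\in J}g(y_i-M)\,I(|y_i-M|\le\delta a),$$

with $\varphi=1$ if $J$ is empty. If $j\ge1$, then $\int\varphi\le1$. Also $\varphi\le C/(\delta^2a)$, as is seen by integrating one factor over $M$ and bounding the others.

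Where $\varphi>0$, each $y_i$ with $i\in J$ lies in $[x_0,a']$, where $a'=(1+2\delta)a$. There (3.6) gives $f(y_i)\ge\bar F(a')/(Ca)$. Hence, for $j\ge1$,

$$\prod_{i\in J}f(y_i)\ge C^{-1}\delta^2\,\varphi(y_J)\,a^{1-j}\bar F(a')^j.\tag{5.11}$$

*Step 5: Conclusion.* Let $R(y)=\varphi(y_J)\prod_{i\notin J}\zeta(y_i)$, so that $\int R\le C(\log p)^d$. Let $t=(y_i^*)_{i\notin J}$, and define $v_j'$ as $v_j$ with $\bar F(a')$ in place of $\bar F(a)$. By (5.9)–(5.11),

$$h_J(y)\le C(\log p)^{2(d-j)}R(y)\,u_j(t),\qquad h_0(y)\ge C^{-1}\delta^{2\min(j,1)}R(y)\,Ev_j'(t;f).$$

By (5.3), $v_j\le C(v_j'+p^{-2})$. Homogeneity and (5.1) therefore give

$$\psi\{\varepsilon h_J(y),h_0(y)\}\le C(\log p)^{4d}R(y)\,(\Gamma+p^{-2}).$$

Integrating over $y$ proves the lemma. $\square$

5.6. *Proofs of Theorem 2 and Theorem 3(b).* Generate the components independently, each by the mechanism of Section 5.5, with probabilities $\varepsilon_k$ that sum to $2N$. This defines a prior on the marginals and the shifts. By Chebyshev's inequality, the number of shifts lies in $[N,3N]$ with probability tending to 1.

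Let $\Gamma_k$ be the value of $\Gamma$ for component $k$, and suppose that

$$(\log p)^{5d}\sum_k\Gamma_k\to0.\tag{5.12}$$

Squared Hellinger distance is subadditive over products. By Lemma 3 and the triangle inequality, the laws of the whole data set under the two labels then have Hellinger distance, and hence total variation distance, tending to zero. For any classifier, the prior mean of the sum of the error rates is thus at least $1-o(1)$. So classification is impossible over any set of models whose prior probability tends to 1.

For Theorem 2, leave the components outside $\mathcal H$ unshifted. They have the same law under both labels and can be omitted from (5.12). For $k\in\mathcal H$, take both $f$ and $g$ to be the density of $X^{(k)}$, and put

$$\varepsilon_k=2N\pi_k(a)^d/\Sigma,\qquad\Sigma=\sum_{k\in\mathcal H}\pi_k(a)^d.$$

These are probabilities, because $\Sigma\ge\Omega_{\mathcal H}(a)\ge2N$ eventually.

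For every $t$, we have $\pi_k(t-a)/\pi_k(t)\le C_0/\pi_k(a)$. This follows from (3.9) when $t\ge a$, and from monotonicity otherwise. Since $u_j\le1$,

$$\Gamma_k\le\varepsilon_k^2\max_j\sup_t\frac{u_j(t)}{v_j(t;f)}\le C\varepsilon_k^2\,a^n\pi_k(a)^{-d}.$$

Hence $\sum_k\Gamma_k\le CN^2a^n/\Sigma$. By (3.8), $\Omega_{\mathcal H}(a)\le C(\log p)^na^{-n}\Sigma+p^{-1}$. The hypothesis of Theorem 2 therefore implies (5.12).

For Theorem 3(b), draw the $\tau(k)$ independently and uniformly from $\{1,\ldots,p\}$. Take $f=f_{\tau(k)}$, the given floor $g$, and $\varepsilon_k=2N/p$. The probability that $\tau$ takes some value more than $\log p$ times is at most $p/\lceil\log p\rceil!$, which tends to zero. So the prior probability of $\mathcal C$ tends to 1. By homogeneity,

$$\sum_k\Gamma_k=\max_j\sup_t\psi\{2Nu_j(t),V_j(t)\}\le4\Psi,$$

and (5.12) follows. $\square$

5.7. *Proof of Corollary 3.* By (3.8) and the bound $q_k\le\pi_k$,

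$$\Omega(a)=\max_lp^{\kappa_l-ds/\sigma_l^\gamma+o(1)}.$$

For $\gamma\le1$, the result now follows from Theorems 1 and 2.

Let $\gamma>1$. Given $j$ and $t$, append $j$ coordinates equal to $a$ to the vector $t$, and put

$$\theta=\sum_{i\le d}(t_i-a)_+^\gamma/(\gamma\log p).$$

Since $\bar G(x)\le\exp(-x_+^\gamma/\gamma)$, choices with $\theta>1$ contribute only $O(p^{-\beta})$ to $\Psi$. Uniformly over choices with $\theta\le1$, we have $Nu_j(t)=p^{1-\beta-\theta+o(1)}$. Also $a=p^{o(1)}$, and Minkowski's inequality gives

$$V_j(t)\ge p^{B(\theta)+o(1)},\qquad B(\theta)=\max_l\big[\kappa_l-\sigma_l^{-\gamma}\{\theta^{1/\gamma}+(ds)^{1/\gamma}\}^\gamma\big].$$

Equality holds when $j=0$ and the $t_i$ are equal and at least $a$. Hence $\Psi=p^{e+o(1)}+O(p^{-\beta})$, where

$$e=\max_{0\le\theta\le1}\min\{1-\beta-\theta,\ 2(1-\beta-\theta)-B(\theta)\}.$$

The second entry of the minimum has the sign of

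$$\theta^{1/\gamma}+(ds)^{1/\gamma}-\max_l\sigma_l(\kappa_l+2\beta-2+2\theta)_+^{1/\gamma}.$$

By continuity and compactness, $e>0$ when $s$ exceeds the value at (4.1), and $e<0$ when $s$ is below it. Theorem 3 completes the proof. $\square$
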